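\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Converse beyond Sphere Packing for Deterministic Identification over Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the rate of deterministic identification (DI) over linear Gaussian channels by testing each codeword against mixtures of the others. Up to an explicit remainder, the DI rate is at most the Shannon capacity of the same channel at a rescaled power. On the white Gaussian channel with both errors vanishing sub-exponentially, a refinement lies $1.22$ bits per channel use below any bound that pairwise distances can give, and within $1.16$ bits of an achievable rate. For constant error exponents the method determines the rate--reliability function exactly in two settings: for all pairs of exponents when the bandwidth is unlimited, and on an explicit region of low signal-to-noise ratios and high reliabilities for the ordinary white Gaussian channel.
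\end{abstract}

\section{Introduction}

In many communication tasks the receiver does not need to learn the message. It only has to decide whether one message of interest was sent. This is the \emph{identification} problem of Ahlswede and Dueck \cite{AD}, in which randomised encoders handle doubly exponentially many messages. Without randomisation the codes are smaller, but over channels with continuous input they can still outgrow every transmission code.

\begin{definition}\label{def:DI}
A \emph{deterministic identification (DI)} code of block length $n$ for a channel $W$ consists of input words $u_1,\dots,u_N$ and output sets $\cD_1,\dots,\cD_N$, which may overlap, with
\[
W_{u_i}(\cD_i)\ge1-\lambda_1,\qquad W_{u_j}(\cD_i)\le\lambda_2\quad(j\ne i).
\]
We assume $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. The rate is $R(n)=\frac1n\ln N$, and the error exponents are given by $\lambda_{1,2}=e^{-nE_{1,2}(n)}$.
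\end{definition}

Salariseddigh, Pereg, Boche and Deppe \cite{SPBD} found that $\ln N$ can be of order $n\ln n$ over Gaussian channels. Colomer, Deppe, Boche and Winter \cite{CDBW} studied how this depends on the errors. For a linear Gaussian channel with power $P$ and largest gain-to-noise eigenvalue $\nu_{\max}$, their main theorem states that
\begin{equation}\label{eq:old}
R(n)\le\frac12\ln\frac{8\nu_{\max}P}{E(n)}\qquad\text{whenever } E_1(n),E_2(n)\ge E(n)\ge\frac{\ln16}{n}.
\end{equation}
Building on galaxy codes \cite{galaxy}, the same authors later matched \eqref{eq:old} to first order for small exponents on the additive white Gaussian noise (AWGN) channel, and showed that the linearithmic capacity is $\frac12$ \cite{CDBW2}. Huffmann and Boche \cite{HB} obtained the same capacity for noise with memory.

The converses in these works compare two codewords at a time, and so treat a DI code as a sphere packing. Definition \ref{def:DI} asks for more: a \emph{single} set $\cD_i$ must reject all other codewords. Does this extra requirement cost rate?

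We show that it does, and in two settings we compute the resulting rate exactly. Write $S=\nu_{\max}P$.
\begin{itemize}
\item For every linear Gaussian channel, block length and pair of errors, the DI rate is at most a water-filling Shannon capacity plus an explicit remainder (Theorem \ref{thm:general}).
\item If $S$ is fixed and both errors and both exponents tend to zero, then
\begin{equation}\label{eq:new}
R(n)\le\frac12\ln\frac{S}{4e\big(\sqrt{E_1(n)}+\sqrt{E_2(n)}\big)^2}+o(1)
\end{equation}
(Theorem \ref{thm:small}). For equal exponents this improves \eqref{eq:old} by $4.22$ bits per channel use. On the AWGN channel it is $1.22$ bits below the rate of packings that are known to exist, and it becomes achievable when $4e$ is replaced by $54$ (Theorem \ref{thm:ach}).
\item With unlimited bandwidth, we find the optimal rate for every pair of constant exponents (Theorem \ref{thm:wide}). It is either infinite or at most the Shannon capacity.
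\item On the ordinary AWGN channel, we find the optimal rate on an explicit region of triples $(S,E_1,E_2)$ with non-empty interior (Theorem \ref{thm:exact}). For equal exponents the region contains every ratio $E/S\in(5\sqrt5-11,\frac14)$ once $S$ is small enough.
\end{itemize}
To our knowledge, no positive value of the DI rate--reliability function of a Gaussian channel was known before.

Testing against mixtures is standard in minimax detection \cite{IS}. We build the mixtures by resampling the codeword from its posterior, a device familiar from the statistical physics of inference \cite{ZK}, and combine this with the I-MMSE relation \cite{GSV}. Theorem \ref{thm:exact} also uses the distance distribution method developed for transmission codes in \cite{ABL,BM}. Other borrowed ideas are credited where they appear.

\section{Channel model}\label{sec:model}

As in \cite{CDBW}, the \emph{linear Gaussian channel} maps $u\in\RR^n$ with $\|u\|^2\le nP$ to $Au$ plus noise of law $\cN(0,\Sigma)$, where $A$ is invertible and $\Sigma$ is positive definite. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $M=A^\top\Sigma^{-1}A$. After whitening the noise and rotating, the channel becomes
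\[
Y=x+Z,\qquad x=(\sqrt{\nu_k}\,v_k)_{k=1}^n,\qquad\|v\|^2\le nP,
\]
with $Z$ standard Gaussian. We work in these coordinates and call the codewords $x_1,\dots,x_N$. They satisfy $\|x_i\|^2\le nS$. The AWGN channel with signal-to-noise ratio (SNR) $S$ is the case in which this is the only constraint. We write $\cG_x$ for the law of $x+Z$, and $\cG_\pi=\sum_x\pi(x)\cG_x$ for a mixture. The Shannon capacity at power $\gamma P$ is
\[
C(\gamma)=\max\Big\{\frac1{2n}\sum_k\ln(1+\gamma\nu_kP_k):P_k\ge0,\ \sum_kP_k=nP\Big\}\le\frac12\ln(1+\gamma S).
\]

A sequence of codes \emph{has exponents} $(E_1,E_2)$, for constants $E_1,E_2\ge0$, if $\lambda_i\to0$ and $\lambda_i\le e^{-nE_i+o(n)}$ for $i=1,2$. The \emph{rate--reliability function} $R(S,E_1,E_2)$ is the supremum of $\limsup_nR(n)$ over such sequences on the AWGN channel. It is thus the best asymptotic bound that, like \eqref{eq:old}, depends on the channel only through $\nu_{\max}P$. Allowing codewords of energy at most $nS$ in any finite dimension gives the \emph{infinite-bandwidth} channel, whose function we denote by $R_\infty(S,E_1,E_2)$. Clearly $R\le R_\infty$.

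\section{Preliminaries}\label{sec:prelim}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $D$ the relative entropy and $h$ the binary entropy, in nats. We set
\[
a=\Phi^{-1}(1-\lambda_1),\qquad b=\Phi^{-1}(1-\lambda_2),\qquad t=a+b>0,\qquad\tau^2=(1-\lambda_2)t^2.
\]
If both errors vanish, then $\tau^2\sim t^2\sim2n(\sqrt{E_1(n)}+\sqrt{E_2(n)})^2$. The Neyman--Pearson lemma gives, for every Borel set $\cL$,
\begin{equation}\label{eq:NP}
\cG_{x'}(\cL)\ge\Phi\big(\Phi^{-1}(\cG_x(\cL))-\|x-x'\|\big).
\end{equation}
Hence codewords are at distance at least $t$. A half-space test shows that this distance also suffices to distinguish two words with errors $\lambda_1,\lambda_2$.

We use two Gaussian inequalities. Ehrhard's inequality \cite{Ehr} says that for convex sets $\cK,\cL$ of positive measure and $\theta\in[0,1]$,
\[
\Phi^{-1}\big(\cG_0(\theta\cK+(1-\theta)\cL)\big)\ge\theta\,\Phi^{-1}(\cG_0(\cK))+(1-\theta)\,\Phi^{-1}(\cG_0(\cL)).
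\]
Talagrand's inequality \cite{Tal} says that if an increasing map $T:\RR\to\RR$ carries the density $\phi$ to a density $\mu$, then $D(\mu\|\phi)\ge\frac12\int(T(z)-z)^2\phi(z)\,dz$.

Let $X$ take finitely many values in $\RR^k$, and let $U=\sqrt\gamma X+Z$. Put $I(\gamma)=I(X;U)$ and $m(\gamma)=\EE\|X-\EE[X|U]\|^2$. The function $m$ is non-increasing, the estimator $U/\sqrt\gamma$ gives $m(\gamma)\le k/\gamma$, and $I'(\gamma)=m(\gamma)/2$ by \cite{GSV}. A \emph{replica} $X'$ is a sample from the posterior of $X$ given $U$, conditionally independent of $X$. Thus $(X',U)$ has the same law as $(X,U)$, and
\begin{equation}\label{eq:replica}
\tfrac12\EE\|X-X'\|^2=\EE\|X\|^2-\EE\ip{X}{X'}=m(\gamma).
\end{equation}
We write $p(\gamma)=\Pr\{X'\ne X\}$. The best decoder recovers $X$ from $U$ with probability at least $1-p(\gamma)$.

If $V$ has law $Q_w$ given $W=w$, and marginal law $\bar Q$, then for any $Q$,
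\begin{equation}\label{eq:comp}
D(\bar Q\|Q)=\EE D(Q_W\|Q)-I(W;V).
\end{equation}
If $Z$ is standard Gaussian and independent of $\Xi$, and $W$ is a function of $(V,\Xi)$, then
\begin{equation}\label{eq:corr}
I(Z;V|\Xi)\ge\tfrac12\EE\big\|\EE[Z|V,\Xi]\big\|^2\ge\frac{(\EE\ip ZW)^2}{2\,\EE\|W\|^2}.
\end{equation}
The first step holds because a law with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to $\cG_0$. The second is the Cauchy--Schwarz inequality.

Finally we recall the strong converse for transmission. If a uniformly chosen codeword $X$ can be recovered from $\sqrt\gamma X+Z$ with probability at least $q$, then
\begin{equation}\label{eq:strong}
\ln N\le nC(\gamma)+3\sqrt{n/q}.
\end{equation}
To see this, let $P_k=(\mu-1/(\gamma\nu_k))_+$ be the water-filling powers and $\kappa_k=\gamma\nu_kP_k$. Since $1+\kappa_k\ge\gamma\nu_k\mu$, every input satisfies $\sum_k\frac{\gamma\nu_kv_k^2}{1+\kappa_k}\le\frac{nP}\mu=\sum_k\frac{\kappa_k}{1+\kappa_k}\le n$. So the log-likelihood ratio of the output against $\cN(0,\operatorname{diag}(1+\kappa_k))$ has mean at most $nC(\gamma)$ and variance at most $3n/2$. Splitting according to whether it exceeds $nC(\gamma)+r$ gives $q\le3n/(2r^2)+e^{nC(\gamma)+r}/N$. The choice $r=\sqrt{3n/q}$ yields \eqref{eq:strong}.

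\section{Rate--Reliability Tradeoff Analysis}

We begin in Subsection \ref{ssec:general} with a converse for arbitrary errors, and sharpen it for sub-exponential errors in Subsection \ref{ssec:small}. Subsections \ref{ssec:wide} and \ref{ssec:exact} contain the exact results and their converse parts. All code constructions are collected in Subsection \ref{ssec:ach}. We assume $N\ge2$ in the converses.

\subsection{Tradeoff for arbitrary errors}\label{ssec:general}

\begin{theorem}\label{thm:general}
Every DI code of block length $n$ over the linear Gaussian channel satisfies
\[
R(n)\le C(\Gamma)+7\Big(1+\frac8{\tau^2}\Big)n^{-1/4},\qquad\Gamma=\min\Big\{\frac{2n}{\tau^2},\ 2+\frac{n}{2\tau^2}\Big\}.
\]
\end{theorem}

The proof rests on two lemmas. The first shows that a codeword is almost as far, in relative entropy, from any mixture of the others as it has to be from each single one.

\begin{lemma}\label{lem:mix}
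Let $x$ be a codeword of a DI code in any dimension, and let $\pi$ be a distribution on the other codewords. Then $D(\cG_\pi\|\cG_x)\ge\tau^2/2$.
\end{lemma}

\begin{proof}
Translate so that $x=0$. The log-likelihood ratio $f(y)=\ln\sum_w\pi(w)e^{\ip wy-\|w\|^2/2}$ is convex, real analytic and unbounded above. Hence $F(c)=\cG_0\{f\le c\}$ is a continuous increasing bijection from $(\inf f,\infty)$ to $(0,1)$. By Ehrhard's inequality $\Phi^{-1}\circ F$ is concave, so its inverse $\ell$ is convex and increasing. (This use of Ehrhard's inequality is known, see \cite{PV}.) The sufficient statistic $\Phi^{-1}(F(f(Y)))$ has density $\phi$ under $\cG_0$ and density $\mu=e^\ell\phi$ under $\cG_\pi$. Let $H$ be the distribution function of $\mu$, and $T=H^{-1}\circ\Phi$.

The decoding set of $x$ has $\cG_0$-measure at least $\Phi(a)$ and $\cG_\pi$-measure at most $\Phi(-b)$. The Neyman--Pearson lemma therefore gives $H(a)\le\Phi(-b)$, that is, $T(-b)\ge a$.

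Next we check that $T'\ge1$, a one-dimensional form of Caffarelli's contraction theorem \cite{Caf}. Fix $y$. A supporting line of $\ell$ at $y$ gives $\mu\ge c\,\phi(\cdot-\kappa)$, with equality at $y$, for some $\kappa\in\RR$ and $c\in(0,1]$. Thus $H(y)=c\,\Phi(y-\kappa)+(1-c)\omega$ with $\omega\in[0,1]$. The function $J=\phi\circ\Phi^{-1}$ is concave and non-negative on $[0,1]$, so $J(H(y))\ge c\,\phi(y-\kappa)=\mu(y)$. At $y=T(z)$ this reads $T'(z)=\phi(z)/\mu(T(z))\ge1$.

Consequently $T(z)-z\ge a+b$ for all $z\ge-b$. Talagrand's inequality now gives $D(\cG_\pi\|\cG_0)=D(\mu\|\phi)\ge\frac12t^2\Phi(b)=\tau^2/2$.
\end{proof}

The second lemma points the other way. If a code cannot be decoded, its replicas form mixtures that are close to the transmitted word.

\begin{lemma}\label{lem:replica}
Let $X$ be uniform on a finite set $\cX\subset\RR^k$ with at least two points. Suppose that $D(\cG_\pi\|\cG_x)\ge\Delta$ for all $x\in\cX$ and all distributions $\pi$ on $\cX\setminus\{x\}$. Then for every $\gamma\ge0$, with $m=m(\gamma+1)$ and $p=p(\gamma+1)$,
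\begin{equation}\label{eq:key}
2p\Delta-4h(p)\le2m-\frac{m^2}{m(\gamma)}-\frac{\gamma m^2}{pk+2m}\le m(\gamma)-\frac{\gamma m^2}{pk+2m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $U_0=\sqrt\gamma X+Z_0$ and $U_1=X+Z_1$, with independent standard noises. The pair $(U_0,U_1)$ is equivalent to one observation with parameter $\gamma+1$. Let $X'$ be a replica given this pair, and let $V=X'+Z_2$ with fresh noise $Z_2$.

Given $X=x$, the law of $V$ is $Q_x=(1-p_x)\cG_x+p_x\cG_{\pi_x}$, where $p_x=\Pr\{X'\ne x|X=x\}$ and $\pi_x$ avoids $x$. Applying \eqref{eq:comp} to these two components gives $D(Q_x\|\cG_x)\ge p_x\Delta-h(p_x)$. Applying it to all the components $\cG_{x'}$, and using \eqref{eq:replica} and the concavity of $h$, we get
\begin{equation}\label{eq:step1}
p\Delta-h(p)\le\EE D(Q_X\|\cG_X)=m-I(X';V|X).
\end{equation}
Since $V$ depends on the other variables only through $X'$,
\begin{equation}\label{eq:step2}
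I(X';V|X)=I(Z_0;V|X)+I(X';V|X,U_0).
\end{equation}
We bound both terms using \eqref{eq:corr}. Because $\EE\ip{U_j}{X'}=\EE\ip{U_j}{X}$, Eq.~\eqref{eq:replica} gives $\EE\ip{Z_0}{X'}=\sqrt\gamma\,m$ and $\EE\ip{Z_1}{X'}=m$.

For the first term, let $\iota$ be the indicator of $X'\ne X$, and take $W=\iota(V-X)$. Then $\EE\ip{Z_0}W=\sqrt\gamma\,m$ and $\EE\|W\|^2=pk+2m$. Hence
\[
I(Z_0;V|X)\ge I(Z_0;V,\iota|X)-h(p)\ge\frac{\gamma m^2}{2(pk+2m)}-h(p).
\]

For the second term, note that $(X',U_0,V)$ and $(X',U_0,U_1)$ have the same law. By data processing and the conditional independence of $X$ and $X'$ given $(U_0,U_1)$,
\begin{align*}
I(X';V|X,U_0)&=I(X';V|U_0)-I(X;V|U_0)\\
&\ge I(X';U_1|U_0)-I(X;X'|U_0)\\
&=I(X';U_1|X,U_0)=I(Z_1;X'|X,U_0).
\end{align*}
Now take $W=X'-\EE[X|U_0]$, for which $\EE\ip{Z_1}W=m$ and $\EE\|W\|^2=m(\gamma)$. The last information is thus at least $m^2/(2m(\gamma))$.

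Inserting both bounds in \eqref{eq:step1} and \eqref{eq:step2} proves the first inequality in \eqref{eq:key}. The second follows from $(m-m(\gamma))^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $X$ be uniform on the code, $\epsilon=n^{-1/4}$, $m=m((1+\epsilon)\Gamma)$ and $p=p((1+\epsilon)\Gamma)$. We claim that
\begin{equation}\label{eq:pbound}
p\tau^2-4h(p)\le\frac{\tau^2}{1+\epsilon}.
\end{equation}
If $\Gamma=2n/\tau^2$, this follows from $p\tau^2\le\EE\|X-X'\|^2=2m\le2n/((1+\epsilon)\Gamma)$. Otherwise put $\gamma=(1+\epsilon)\Gamma-1>1$. Since $m\le m(\gamma)\le n/\gamma$,
\[
K:=\frac1{m(\gamma)}+\frac\gamma{pn+2m}\ge\frac\gamma n+\frac{\gamma^2}{n(\gamma+2)}\ge\frac{2\gamma-2}n\ge\frac{1+\epsilon}{\tau^2}.
\]
Lemmas \ref{lem:mix} and \ref{lem:replica} bound the left side of \eqref{eq:pbound} by $2m-Km^2\le1/K$, which proves the claim.

Let $q=1-p$. As $h(p)\le2\sqrt q$, Eq.~\eqref{eq:pbound} implies $(1+8/\tau^2)\sqrt q\ge\epsilon/2$. The theorem follows from \eqref{eq:strong} and $C((1+\epsilon)\Gamma)\le C(\Gamma)+\epsilon/2$.
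\end{proof}

The theorem treats symmetric and asymmetric errors together, and it uses the whole spectrum of $M$. For vanishing errors with a common exponent $E=E(n)$ it implies
\[
R(n)\le\frac12\ln\Big(1+S\min\Big\{\frac1{4E},\ 2+\frac1{16E}\Big\}\Big)+o(1).
\]
Since $t\le2\sqrt{nS}$, the argument of the logarithm is at most $(\frac34+o(1))S/E$. So this is asymptotically smaller than \eqref{eq:old} at every exponent. The first entry of the minimum is a packing bound of Blichfeldt type \cite{CS}. The second comes from the mixtures.

\subsection{Tradeoff for sub-exponential errors}\label{ssec:small}

When the exponents are small, the step from $\gamma$ to $\gamma+1$ is negligible on the relevant scale. Lemma \ref{lem:replica} then constrains the entire curve $m(\gamma)$, and we can integrate.

\begin{theorem}\label{thm:small}
Consider DI codes over linear Gaussian channels with $\nu_{\max}P\le S$ for a constant $S$. If $\lambda_1,\lambda_2\to0$ and $E_1(n),E_2(n)\to0$, then
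\[
R(n)\le\frac12\ln\frac{nS}{2e\,t^2}+o(1),
\]
which is \eqref{eq:new}. If the numbers $\nu_kP$ are also bounded away from zero, then $S$ may be replaced by $P(\det M)^{1/n}$.
\end{theorem}

\begin{proof}
Here $\tau\to\infty$, $\tau^2/n\to0$ and $\tau\sim t$. Let $X$ be uniform on the code, and set $f_n(u)=m(nu/\tau^2)/\tau^2$ for $u>0$. These functions are non-increasing and at most $1/u$. It suffices to prove the bound along a subsequence of any given subsequence. By Helly's selection theorem we may therefore assume that $f_n\to f$ pointwise.

Fix a continuity point $u$ of $f$, and apply \eqref{eq:key} with $\gamma+1=nu/\tau^2$ and $2\Delta=\tau^2$. After rearranging,
\[
\frac{\gamma\tau^2}n\Big(\frac m{\tau^2}\Big)^2\le\Big(p+\frac{2m}n\Big)\Big(\frac{m(\gamma)}{\tau^2}-p+\frac{4h(p)}{\tau^2}\Big).
\]
Both $m/\tau^2=f_n(u)$ and $m(\gamma)/\tau^2=f_n(u-\tau^2/n)$ tend to $f(u)$, while $m/n\to0$. Any limit point $\bar p\in[0,1]$ of $p$ thus satisfies $uf(u)^2\le\bar p\,(f(u)-\bar p)$. If $f(u)>0$, then $\bar p>0$, and $v=f(u)/\bar p\ge f(u)$ satisfies $uv^2-v+1\le0$. Hence, for almost all $u$,
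\begin{equation}\label{eq:profile}
f(u)\le\frac{1+\sqrt{1-4u}}{2u}\quad(u\le\tfrac14),\qquad f(u)=0\quad(u>\tfrac14).
\end{equation}

At $\gamma=8n/\tau^2$ the points $\sqrt\gamma x_i$ are at least $\sqrt{8n}$ apart. Nearest-neighbour decoding then fails only if $\|Z\|^2\ge2n$, which has probability at most $2/n$. Since $I(8n/\tau^2)=O(n\ln n)$, Fano's inequality gives $\ln N\le I(8n/\tau^2)+o(n)$. For fixed $\eta\in(0,\frac14)$, the I-MMSE relation and dominated convergence yield
\[
R(n)\le C(\eta n/\tau^2)+\frac12\int_\eta^8f(u)\,du+o(1).
\]
By \eqref{eq:profile} and $\int_0^{1/4}\frac{1-\sqrt{1-4u}}{2u}\,du=1-\ln2$, the integral is at most $\ln\frac1{2e\eta}+O(\eta)$. Moreover $C(\eta n/\tau^2)\le\frac12\ln(\eta nS/\tau^2)+o(1)$. Letting $\eta\to0$ proves the first claim.

For the second, use instead $C(\gamma)\le\frac12\ln\big[(\det M)^{1/n}(\gamma P+1/\nu_{\min})\big]$, which follows from the arithmetic--geometric mean inequality.
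\end{proof}

No argument based on pairwise distinguishability alone can prove Theorem \ref{thm:small}. Indeed, the balls of radius $t$ around a maximal $t$-separated set cover the input ball of the AWGN channel. Such a set therefore has rate at least $\frac12\ln(nS/t^2)$, and any two of its points can be distinguished with errors $\lambda_1,\lambda_2$. The largest DI code is smaller by a factor of at least $(2e)^{n/2-o(n)}$, which is $1.22$ bits per channel use.

\subsection{Exact tradeoff for unlimited bandwidth}\label{ssec:wide}

We turn to constant exponents, and write $\alpha=\sqrt{2E_1}$ and $\beta=\sqrt{2E_2}$.

\begin{theorem}\label{thm:wide}
For all $S>0$ and $E_1,E_2\ge0$,
\[
R_\infty(S,E_1,E_2)=\left\{\begin{array}{lll}
\infty&\text{if }\alpha+\beta\le\sqrt S,&\text{\rm(a)}\\[3pt]
\frac12\Big(\sqrt S-\sqrt{\beta^2-(\sqrt S-\alpha)^2}\Big)^2&\text{if }\alpha+\frac\beta{\sqrt2}\le\sqrt S<\alpha+\beta,&\text{\rm(b)}\\[5pt]
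\frac12\big((\sqrt{2S}-\beta)^2-\alpha^2\big)&\text{if }\frac{\alpha+\beta}{\sqrt2}<\sqrt S<\alpha+\frac\beta{\sqrt2},&\text{\rm(c)}\\[3pt]
0&\text{if }\sqrt S\le\frac{\alpha+\beta}{\sqrt2}.&\text{\rm(d)}
\end{array}\right.
\]
If $\alpha+\beta\ne\sqrt S$, this is also the low-SNR limit of the AWGN channel: $R(\kappa S,\kappa E_1,\kappa E_2)/\kappa\to R_\infty(S,E_1,E_2)$ as $\kappa\downarrow0$.
\end{theorem}

For the converse we show that a DI code of small energy can still be decoded after attenuation by a factor $g$. Call a pair $(\sigma,g)$ with $\sigma>0$ and $0<g\le1$ \emph{admissible} if
\[
\big(g=1\ \text{ or }\ (1-g)\sigma<\beta\big)\qquad\text{and}\qquad\sigma<\alpha+\sqrt{\beta^2-(1-g)^2\sigma^2}.
\]

\begin{lemma}\label{lem:count}
Take a sequence of DI codes with exponents $(E_1,E_2)$ in arbitrary dimensions. Let $(\sigma,g)$ be admissible, and let $\cX_n$ be a set of codewords lying in a ball of radius $\sigma\sqrt n$.
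\begin{enumerate}
\item[(i)] We have $|\cX_n|\le e^{ng^2\sigma^2/2+o(n)}$.
\item[(ii)] Suppose also that $\cX_n$ lies within distance $d\sqrt n$ of a codeword outside $\cX_n$, where $d$ is a constant and either $g=1$ or $(1-g)d<\beta$. Then $|\cX_n|\le e^{n(g^2d^2-\alpha^2)/2+o(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Centre the ball at the origin.

\emph{Step 1: attenuated mixtures.} We show that for some constant $r>\sigma$,
\begin{equation}\label{eq:att}
D\Big(\sum_w\pi(w)\cG_{gw}\,\Big\|\,\cG_{gx}\Big)\ge(1-o(1))\frac{ng^2r^2}2,
\end{equation}
uniformly over $x\in\cX_n$ and distributions $\pi$ on $\cX_n\setminus\{x\}$. For $g=1$ this is Lemma \ref{lem:mix}, with $r=\alpha+\beta$.

For $g<1$ we express relative entropy as the energy of a drift, in the manner of F\"ollmer and Lehec \cite{Leh}. Put $\beta_0=\sqrt{\beta^2-(1-g)^2\sigma^2}>0$ and $\theta=\alpha/(\alpha+\beta_0)$, and choose $r\in(\sigma,\alpha+\beta_0)$. Then $\theta r<\alpha$ or $\theta=0$. Also, there is $\beta'\in(0,\beta)$ with
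\begin{equation}\label{eq:betaprime}
(1-\theta)^2r^2+(1-g)^2\sigma^2<\beta'^2.
\end{equation}
Let $W\sim\pi$, let $B$ be an independent Brownian motion, and observe $V_s=gsW+B_s$ for $s\in[0,1]$. Write $\hat W_s$ and $K_s$ for the posterior mean and covariance of $W$ at time $s$, and set $\Lambda=\int_0^1\|\hat W_s-x\|^2ds$. We use three standard facts of filtering theory \cite{LS}:
\begin{itemize}
\item $\tilde B_s=V_s-g\int_0^s\hat W_{s'}\,ds'$ is a Brownian motion in the filtration of $V$;
\item the left side of \eqref{eq:att} equals $\frac12g^2\,\EE\Lambda$;
\item $d\hat W_s=gK_s\,d\tilde B_s$, so that $g^2\int_0^1\EE\|K_s\|_{\rm HS}^2\,ds\le n\sigma^2$ in the Hilbert--Schmidt norm.
\end{itemize}
It therefore suffices to prove that $\Pr\{\Lambda\le nr^2\}\to0$.

We need a consequence of Girsanov's theorem. For a Brownian motion $B'$, a bounded adapted drift $v$ and $\varrho\ge0$,
\begin{equation}\label{eq:gir}
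\Pr\Big\{y+B'_1+\int_0^1v_s\,ds\in\cL,\ \int_0^1\|v_s\|^2ds\le n\varrho^2\Big\}\le\cG_y(\cL)\,e^{n\varrho^2/2+n^{3/4}\varrho}+n^{-1/2}.
\end{equation}
Indeed, switch off the drift when its energy reaches $n\varrho^2$. Under the density $\exp(-\int v\,dB'-\frac12\int\|v\|^2)$ the endpoint has law $\cG_y$. By Chebyshev's inequality, this density is below $e^{-n\varrho^2/2-n^{3/4}\varrho}$ with probability at most $n^{-1/2}$.

Now consider one random vector, written in two ways:
\[
Y=x+\tilde B_1+\theta\int_0^1(\hat W_s-x)\,ds=W+B_1-\int_0^1v_s\,ds,\qquad v_s=(1-g)(W-\hat W_s)+(1-\theta)(\hat W_s-x).
\]
Let $\cD$ be the decoding set of $x$. Apply \eqref{eq:gir} to the first expression with $\varrho=\theta r$, and to the second, conditionally on $W$, with $\varrho=\beta'$. This gives
\begin{equation}\label{eq:two}
\Pr\{Y\notin\cD,\ \Lambda\le nr^2\}\to0,\qquad\Pr\Big\{Y\in\cD,\ \int_0^1\|v_s\|^2ds\le n\beta'^2\Big\}\to0.
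\end{equation}
Since $\|W-\hat W_s\|^2\le n\sigma^2-2\ip{W-\hat W_s}{\hat W_s}$, we have
\[
\int_0^1\|v_s\|^2ds\le n(1-g)^2\sigma^2+(1-\theta)^2\Lambda+\int_0^1\ip{W-\hat W_s}{\xi_s}\,ds,
\]
where $\xi_s=2(1-g)(1-\theta)(\hat W_s-x)-2(1-g)^2\hat W_s$. The vector $\xi_s$ is a function of the observation up to time $s$, and $\|\xi_s\|\le6\sigma\sqrt n$. So the last integral has second moment at most
\[
\int_0^1\EE\,\xi_s^\top K_s\xi_s\,ds\le36n\sigma^2\int_0^1\EE\|K_s\|_{\rm HS}\,ds\le\frac{36\sigma^3n^{3/2}}g,
\]
and is $o(n)$ in probability. By \eqref{eq:betaprime}, outside an event of vanishing probability, $\Lambda\le nr^2$ implies $\int_0^1\|v_s\|^2ds\le n\beta'^2$. Adding the two limits in \eqref{eq:two} gives $\Pr\{\Lambda\le nr^2\}\to0$. No estimate depends on $x$, $\pi$ or the dimension, so \eqref{eq:att} follows.

\emph{Step 2: decoding.} If $|\cX_n|\ge2$, apply Lemma \ref{lem:replica} with $\gamma=0$ to the set $g\cX_n$. Here $m(0)\le ng^2\sigma^2$, so \eqref{eq:att} gives $p\le\sigma^2/r^2+o(1)$. Hence there are a constant $q>0$ and disjoint sets $\Omega_w$ such that, for large $n$, at least $q|\cX_n|$ words $w\in\cX_n$ satisfy $\cG_{gw}(\Omega_w)\ge q$. This is trivially true when $|\cX_n|\le1$. We call these words good.

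\emph{Step 3: counting.} By \eqref{eq:NP}, each good word has $\cG_0(\Omega_w)\ge e^{-ng^2\sigma^2/2-o(n)}$. These numbers sum to at most one, which proves (i).

For (ii), move the origin to the given codeword and translate the sets $\Omega_w$ accordingly. Let $\cD$ be the decoding set of that codeword. By \eqref{eq:NP}, $\cG_{gw}(\cD)\le\Phi(-b+(1-g)d\sqrt n)\to0$. So each good word has $\cG_{gw}(\Omega_w\setminus\cD)\ge q/2$ for large $n$, and thus $\cG_0(\Omega_w\setminus\cD)\ge e^{-ng^2d^2/2-o(n)}$. These numbers sum to at most $\lambda_1\le e^{-n\alpha^2/2+o(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}, converse part]
Take $\sigma=\sqrt S$. In case (b), the number $g_0=1-\sqrt{\beta^2-(\sqrt S-\alpha)^2}/\sqrt S$ lies in $[0,1)$, and $(\sigma,g)$ is admissible for every $g\in(g_0,1)$. Apply Lemma \ref{lem:count}(i) to the whole code and let $g\downarrow g_0$.

In case (c), the mean of $\|x_i-x_j\|^2$ over all $N^2$ pairs is at most $2nS$. By Markov's inequality, for $d>\sqrt{2S}$ some codeword has at least $(1-2S/d^2)N-1$ others within distance $d\sqrt n$. Take $g=1$ if $\beta=0$, and otherwise take $g$ slightly above $1-\beta/d$. For $d$ near $\sqrt{2S}$, the number $(1-g)^2S$ is near $\beta^2/2$, so $(\sigma,g)$ is admissible. Apply Lemma \ref{lem:count}(ii) and let $gd\to\sqrt{2S}-\beta$.

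In case (d), scale $(\alpha,\beta)$ down until $\alpha+\beta$ is just below $\sqrt{2S}$. This can only increase $R_\infty$, and the bounds in (b) and (c) tend to zero as $\alpha+\beta\uparrow\sqrt{2S}$.
\end{proof}

All finite values in Theorem \ref{thm:wide} are at most $S/2$, the Shannon capacity. For equal exponents $E$, the rate is infinite up to $E=S/8$ and then drops to $S/2$. It equals $S-2\sqrt{SE}$ for $(3-2\sqrt2)S\le E\le S/4$. Pairwise distances give no finite bound for any $E<S/4$, because orthogonal words are $\sqrt{2nS}$ apart. Since $R\le R_\infty$, the formula is also a converse for every linear Gaussian channel.

\subsection{Exact tradeoff at finite signal-to-noise ratio}\label{ssec:exact}

Lemma \ref{lem:count}(ii) limits the number of neighbours of a codeword. In dimension $n$, a large code must also have many neighbours, and the two estimates can meet. Define
\[
d(\rho)=\sqrt{2S(1-\rho)},\qquad\chi(\rho)=\frac{(d(\rho)-\beta)^2-\alpha^2}2,\qquad\rho_0=1-\frac{(\alpha+\beta)^2}{2S}.
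\]
The function $\chi$ is convex, with $\chi'(\rho)=-S(1-\beta/d(\rho))$ and $\chi(\rho_0)=0$.

\begin{theorem}\label{thm:exact}
Suppose that $s\in(0,\rho_0)$ solves $\frac s{1-s^2}=S\big(1-\frac\beta{d(s)}\big)$, and that
\begin{align}
\sqrt{S(1-\rho^2)}&<\alpha+\beta\sqrt{(1-\rho)/2}\qquad\text{for all }\rho\in[s,\rho_0],\label{eq:H1}\\
\chi(s)&\ge\frac1{\sqrt{1-s^2}}\ln\frac{1+\sqrt{1-s^2}}s-\ln\frac2s.\label{eq:H2}
\end{align}
Then $R(S,E_1,E_2)=\chi(s)-\frac12\ln(1-s^2)$.
\end{theorem}

The lower estimate on the number of neighbours is a form of the linear programming bounds of \cite{KL,ABL}. We claim no novelty for it, and prove the version we need. Let $\psi(\rho)=0$ for $\rho\le s$, and
\[
\psi(\rho)=\frac{s^2}{1-s^2}\int_s^\rho\frac{dr}{r+\sqrt{(r^2-s^2)/(1-s^2)}}\qquad(s\le\rho\le1).
\]
The substitution $r=s\cosh v$ shows that $\psi(1)$ is the right side of \eqref{eq:H2}.

\begin{lemma}\label{lem:LP}
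Fix $0<\delta<s<1$. The inner products $\rho_{ij}$ of any $N$ unit vectors in $\RR^n$ satisfy
\[
\sum_{i,j:\ \rho_{ij}\ge s-\delta}e^{n\psi(\rho_{ij})}\ge N^2(1-s^2)^{n/2}e^{-o(n)},
\]
where the sum includes $i=j$, and the term $o(n)$ does not depend on the vectors.
\end{lemma}

\begin{proof}
Let $w$ be the probability measure on $[-1,1]$ with density proportional to $(1-\rho^2)^{(n-3)/2}$. Its orthonormal (Gegenbauer) polynomials $p_j$, with $p_j(1)>0$, satisfy \cite{Sze}
\begin{gather*}
(1-\rho^2)p_j''-(n-1)\rho p_j'+L_jp_j=0,\qquad L_j=j(j+n-2),\\
\rho p_j=\kappa_{j+1}p_{j+1}+\kappa_jp_{j-1},\qquad\kappa_j^2=\frac{j(j+n-3)}{(2j+n-2)(2j+n-4)}.
\end{gather*}
Each $p_j$ gives a positive semidefinite kernel on the sphere, and products of the $p_j$ are non-negative combinations of the $p_j$ \cite{Sch}. Let $k$ be the largest integer with $L_k\le L_*:=\frac{(n-1)^2s^2}{4(1-s^2)}$. We first show that
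\begin{equation}\label{eq:geg}
p_j(\rho)^2\le n^{O(1)}(1-s^2)^{-n/2}e^{n\psi(\rho)}\qquad(0\le\rho\le1,\ j\le k).
\end{equation}
This is trivial for $j=0$. For $j\ge1$, let $z_j$ be the largest zero of $p_j$. All zeros are real, so $U=p_j'/p_j$ satisfies $U>0$ and $U'<0$ on $(z_j,1]$. The differential equation gives
\[
(1-\rho^2)U^2-(n-1)\rho U+L_*\ge-(1-\rho^2)U'>0\qquad(z_j<\rho<1).
\]
For $\rho\ge s$ this quadratic in $U$ has real roots. The smaller is $(n-1)\psi'(\rho)/2$, and the larger tends to infinity as $\rho\to1$. So $U$ is below the smaller root near $\rho=1$, and by continuity it stays below as $\rho$ decreases to $\max\{s,z_j\}$. Since $U\to\infty$ at $z_j$, we must have $z_j<s$. Integrating gives $p_j(\rho)^2\le p_j(s)^2e^{n\psi(\rho)}$ on $[s,1]$.

The function $p_j^2+(1-\rho^2)p_j'^2/L_j$ has derivative $2(n-2)\rho p_j'^2/L_j$, which is non-negative for $\rho\ge0$. As $U(s)=O(n)$, it follows that $p_j^2\le O(n^2)p_j(s)^2$ on $[0,s]$. Finally, $p_j$ increases on $[s,1]$, so $p_j(s)^2\,w([s,s+\frac1n])\le1$. These three bounds prove \eqref{eq:geg}.

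Consider the symmetric tridiagonal $k\times k$ matrix with zero diagonal and off-diagonal entries $\kappa_1,\dots,\kappa_{k-1}$. Let $z$ be its largest eigenvalue, with positive unit eigenvector $(c_0,\dots,c_{k-1})$. The choice of $k$ gives $\kappa_{k-i}\to s/2$ for each fixed $i$. Testing on a vector that is constant on the last $l$ coordinates and zero elsewhere, for large $l$, shows $\liminf z\ge s$.

Put $Q=\sum_{j<k}c_jp_j$. By the recurrence,
\[
F:=(\rho-z+\tfrac\delta2)Q^2=\kappa_kc_{k-1}p_kQ+\tfrac\delta2Q^2.
\]
So $F$ is a non-negative combination of the $p_j$, in which $p_0=1$ has coefficient $\int F\,dw=\delta/2$. Hence $\sum_{i,j}F(\rho_{ij})\ge N^2\delta/2$. For large $n$ we have $F\le0$ on $[-1,s-\delta]$, and $F\le2\sum_{j<k}p_j^2$ elsewhere. Now apply \eqref{eq:geg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}, converse part]
Append one coordinate, ignored by the decoder, so that all codewords have norm exactly $\sqrt{nS}$. Put $\rho_{ij}=\ip{x_i}{x_j}/(nS)$. Condition \eqref{eq:H1} forces $\alpha+\beta>0$, so $\rho_0<1$. Choose $0<\delta<\min\{s,1-\rho_0\}$ so small that \eqref{eq:H1} holds on $[s-\delta,\rho_0]$, and fix $\rho$ in this interval.

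The words $x_j\ne x_i$ with $\rho_{ij}\ge\rho$ lie within $d(\rho)\sqrt n$ of $x_i$. They also lie within $\sigma\sqrt n$ of $\rho x_i$, where $\sigma^2=S(1-\rho^2)$. Take $g=1$ if $\beta=0$, and otherwise take $g$ slightly above $1-\beta/d(\rho)$. Since $1-\sigma^2/d(\rho)^2=(1-\rho)/2$, condition \eqref{eq:H1} makes $(\sigma,g)$ admissible. Lemma \ref{lem:count}(ii) gives
\[
\max_i\big|\{j\ne i:\rho_{ij}\ge\rho\}\big|\le e^{n\chi(\rho)+o(n)}.
\]
Moreover, for large $n$ no two distinct words have $\rho_{ij}>\rho_0+\delta$, as their distance is at least $t$.

Cut $[s-\delta,\rho_0+\delta]$ into finitely many intervals of length at most $\delta$, with left endpoints at most $\rho_0$. Insert the above counts into Lemma \ref{lem:LP} in dimension $n+1$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\[
\limsup_nR(n)+\tfrac12\ln(1-s^2)\le\max\Big\{\psi(1),\ \max_{[s,\rho_0]}(\chi+\psi)\Big\},
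\]
where $\psi(1)$ accounts for the terms $i=j$.

Both $\chi'$ and $\psi'$ are convex on $[s,\rho_0]$, the latter being the reciprocal of a positive concave function. Their sum vanishes at $s$, so it can only change sign from negative to positive. Hence $\chi+\psi$ is largest at an endpoint, where it equals $\chi(s)$ or $\psi(\rho_0)\le\psi(1)$. By \eqref{eq:H2}, the right side above is $\chi(s)$.
\end{proof}

Let us see where the hypotheses hold. Take $E_1=E_2=E$ and put $v=\sqrt{(1-\rho)/2}$. Then \eqref{eq:H1} reads $E/S>2v^2(1-v)/(1+v)$, and the right side is at most $5\sqrt5-11\approx0.1803$. Fix a ratio $E/S\in(5\sqrt5-11,\frac14)$ and let $S\to0$. Then $s$ and $\chi(s)$ are of order $S$, while the right side of \eqref{eq:H2} is $O(S^2\ln\frac1S)$. So the theorem applies for all small $S$.

For example, at $S=0.1$ and $E=0.02$ we have $s\approx0.0539$, and \eqref{eq:H2} holds strictly, with sides $0.0076$ and $0.0045$. The hypotheses therefore hold in a neighbourhood of this point. The optimal rate at the point is about $0.0091$ nats, whereas \eqref{eq:old} gives $1.84$. An asymmetric example is $S=\frac5{24}$ and $E_2=0$, where $s=\frac15$ and
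\[
R(\tfrac5{24},E_1,0)=\tfrac16+\tfrac12\ln\tfrac{25}{24}-E_1\qquad(0.1<E_1\le0.129).
\]

\subsection{Achievability}\label{ssec:ach}

We first supply the codes for the two exact results, and then show how close Theorem \ref{thm:small} is to the optimum.

\begin{proof}[Proof of Theorem \ref{thm:wide}, direct part and low-SNR limit]
Let $R>0$ be smaller than the claimed value, and assume first that $\alpha+\beta\ne\sqrt S$. Consider the convex set
\[
\cK(\alpha,R)=\{z\in\RR^2:|z_1|\le\alpha,\ z_1^2+z_2^2\le\alpha^2+2R\}.
\]
We claim that its distance from $(\sqrt S,\sqrt S)$ exceeds $\beta$. In case (a) the distance is at least $\sqrt S-\alpha>\beta$. In case (c) it is at least $\sqrt{2S}-\sqrt{\alpha^2+2R}>\beta$.

In case (b), write the claimed value as $\zeta^2/2$ with $\zeta>0$. Then $\alpha\le\sqrt S-\beta/\sqrt2\le\zeta<\sqrt S$. The vector
\[
(\sqrt S-\alpha,\sqrt S-\zeta)=\sqrt S\,(1-\alpha/\zeta)\,(1,0)+(\sqrt S/\zeta-1)\,(\alpha,\zeta)
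\]
has length $\beta$ and lies in the normal cone of $\cK(\alpha,\zeta^2/2)$ at $(\alpha,\zeta)$. So $(\alpha,\zeta)$ is the unique nearest point of that set. The compact subset $\cK(\alpha,R)$ does not contain it, which proves the claim.

By continuity the claim persists for $\cK=\cK(\alpha',R)$ with some $\alpha'>\alpha$. Take $N=\lfloor e^{nR}\rfloor$ unit vectors with $|\ip{e_i}{e_j}|\le\delta$ for $i\ne j$, and let $x_i=\sqrt{nS}\,e_i$. To test message $i$, put $z_j=\ip{y-x_i}{e_j}/\sqrt n$ for all $j$, and accept if $(z_i,z_j)\in\cK$ for all $j\ne i$.

Each pair $(z_i,z_j)$ is Gaussian, with covariance at most $(1+\delta)/n$ times the identity. Its mean is zero if $x_i$ is sent, and lies within $\sqrt{2S}\,\delta$ of $(-\sqrt S,\sqrt S)$ if $x_j$ is sent. As $\cK$ is symmetric, there is $\beta'>\beta$ such that for all small $\delta$ the two error probabilities are at most
\[
2e^{-\frac{n\alpha'^2}{2(1+\delta)}}+e^{nR-\frac{n(\alpha'^2+2R)}{2(1+\delta)}}\qquad\text{and}\qquad e^{-\frac{n\beta'^2}{2(1+\delta)}}.
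\]
For small $\delta$ their exponents exceed $E_1$ and $E_2$. With unlimited bandwidth we can take $\delta=0$, which proves the direct part.

The smallness required of $\delta$ does not change when $S,E_1,E_2,R$ are all multiplied by $\kappa$. Two random unit vectors in $\RR^n$ have $|\ip{e}{e'}|>\delta$ with probability at most $2e^{-n\delta^2/2}$. So $\lfloor e^{n\kappa R}\rfloor$ suitable vectors exist in $\RR^n$ once $\kappa R\le\delta^2/4$. Together with $R\le R_\infty$ and the homogeneity of the formula, this proves the low-SNR limit.

If $\alpha+\beta=\sqrt S$, use any number of orthonormal $e_i$, and accept $i$ when $\ip y{e_i}\ge b$. Here $b=\beta\sqrt n+O(n^{1/4})$ is chosen so that both $b$ and $a=\sqrt{nS}-b$ tend to infinity. The errors $\Phi(-a)$ and $\Phi(-b)$ are as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}, direct part]
We use a random spherical code with expurgation. Let
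\[
R_*=\min_{-1<\rho\le\rho_0}\big[\chi(\rho)-\tfrac12\ln(1-\rho^2)\big].
\]
The bracket is convex and stationary at $s$, so $R_*$ is the claimed value. Draw $\lfloor e^{nR}\rfloor$ independent uniform words of norm $\sqrt{nS}$, where $R<R_*$. Let $\rho_{ij}$ be their normalised inner products, and put $\omega(\rho)=e^{-n\chi(\min\{\rho,\rho_0\})}$.

For $i\ne j$, the density of $\rho_{ij}$ is $O(\sqrt n)(1-\rho^2)^{(n-3)/2}$. Since $\rho_0>0$, this gives $\EE\,\omega(\rho_{ij})\le e^{-nR_*+o(n)}$. So for large $n$ there is a draw in which at least half of the words satisfy $\sum_{j\ne i}\omega(\rho_{ij})<1$. Keep these words. In particular they have $\rho_{ij}<\rho_0$. Accept $i$ when
\[
\Big\langle y-x_i,\frac{x_j-x_i}{\|x_j-x_i\|}\Big\rangle\le\|x_j-x_i\|-\beta\sqrt n\qquad\text{for all }j\ne i.
\]
A false identification has probability at most $\Phi(-\beta\sqrt n)\le e^{-nE_2}$. A missed identification has probability at most $e^{-nE_1}\sum_{j\ne i}\omega(\rho_{ij})<e^{-nE_1}$.

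The construction needs only $\rho_0>0$, and $R_*$ is continuous in $(\alpha,\beta)$. We may thus run it with slightly larger exponents, so that both errors vanish even when $E_1$ or $E_2$ is zero.
\end{proof}

The last code uses the orthogonal layers and projection tests of \cite{galaxy,CDBW2}. We add random rotations with expurgation and let the radii grow geometrically, so that the losses of all the layers have a finite sum.

\begin{theorem}\label{thm:ach}
Fix $S>0$, and let $\lambda_1,\lambda_2\to0$ with $E_1(n),E_2(n)\to0$. For all large $n$, the AWGN channel with SNR $S$ has a DI code with these errors and with
\[
R(n)\ge\frac12\ln\frac S{54\big(\sqrt{E_1(n)}+\sqrt{E_2(n)}\big)^2}.
\]
\end{theorem}

\begin{proof}
Let $r_1=\sqrt{15}$, and let $r_2,r_3,\ldots=5,8,13,\ldots$ be consecutive Fibonacci numbers. Put $q_l=r_1^2+\dots+r_l^2$, so that $q_l=r_lr_{l+1}$ for $l\ge2$. Let $L$ be the largest index with $q_L\le nS/t^2$, and enlarge $r_L$ until $q_L=nS/t^2$. Then $L\to\infty$, $L=O(\ln n)$ and $r_L^2=O(q_{L-1})$. For large $n$ we have $a\ge0$ and $t\ge1$, so that $\mu_l:=1+l/t\le r_l$.

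Starting from the single word $0\in\RR^{n-L}$, which is always accepted, we build for $l=1,\dots,L$ a code of words of norm $t\sqrt{q_l}$ in $\RR^{n-L+l}$. Define $\vartheta_l\in(0,\frac\pi2]$ by $\cos\vartheta_l=(r_l-\mu_l)/\sqrt{q_l}$, and let $N_l=\lceil(\sin\vartheta_l)^{-(n-L)}\rceil$. Take independent uniform rotations $O_1,\dots,O_{N_l}$, and let $e_k$ be the image of the last basis vector under $O_k$. The $k$-th copy of the previous code consists of the words $O_k(c,r_lt)$, with $c$ in that code.

Delete a word of copy $k$ if its inner product with some $e_{k'}$, $k'\ne k$, exceeds $(r_l-\mu_l)t$. A cap of angle $\vartheta\le\frac\pi2$ on the unit sphere of $\RR^j$ has measure at most $\frac12(\sin\vartheta)^{j-1}$. So each word is deleted with probability at most $\frac12$, and we fix rotations for which at least half of the words remain.

To test $O_k(c,r_lt)$, write $O_k^{-1}y=(y',y'')$ with $y''\in\RR$. Accept if $y'$ passes the test of $c$ and $y''\ge r_lt-a-l$. Another word of the same copy passes with probability at most $\lambda_2$, by induction. For a word of a different copy, $y''$ has mean at most $r_lt-t-l$, so it passes with probability at most $\Phi(-b)=\lambda_2$. The probability of a missed identification is at most $\sum_{l\ge1}\Phi(-a-l)\le\lambda_1\sum_{l\ge1}e^{-l^2/2}<\lambda_1$.

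The final code meets the power constraint and has
\[
N\ge2^{-L}\prod_{l=1}^LN_l\ge2^{-L}\Big(\frac{nS}{t^2\,\Pi_n}\Big)^{(n-L)/2},\qquad\Pi_n=(2r_1\mu_1-\mu_1^2)\prod_{l=2}^L\Big(1+\frac{2r_l\mu_l-\mu_l^2}{q_{l-1}}\Big).
\]
The $l$-th factor is $1+O(l\cdot1.6^{-l})$ uniformly in $n$, including $l=L$, and $\mu_l\to1$ for each fixed $l$. By dominated convergence, with the unmodified $r_l$,
\[
\Pi_n\to(2\sqrt{15}-1)\cdot\frac{24}{15}\cdot\frac{55}{40}\cdot\frac{129}{104}\cdot\frac{314}{273}\cdot\frac{781}{714}\cdot\frac{1979}{1870}\cdot\frac{5072}{4895}\cdot\prod_{l\ge9}\Big(1+\frac{2r_l-1}{r_{l-1}r_l}\Big).
\]
The explicit factors multiply to less than $25.4$. Since $r_8=89$ and $r_{l+1}\ge1.6\,r_l$ for $l\ge2$, the remaining product is at most $\exp(\sum_{l\ge8}2/r_l)<e^{0.06}$. The limit is thus smaller than $27$. The theorem follows from $t^2\sim2n(\sqrt{E_1(n)}+\sqrt{E_2(n)})^2$.
\end{proof}

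Theorems \ref{thm:small} and \ref{thm:ach} differ by $\frac12\log_2\frac{54}{4e}<1.16$ bits per channel use, whatever the ratio of the two exponents.

\section{Conclusions}

A DI code over a Gaussian channel is more constrained than a packing. Each codeword has to stay away from all mixtures of the others, and this forces the code to be decodable, with probability bounded away from zero, at an SNR set by the errors. For sub-exponentially vanishing errors on the AWGN channel, DI codes are therefore exponentially smaller than the largest packings with the minimum distance that DI requires. For constant exponents, the same idea gives the whole rate--reliability function of the infinite-bandwidth channel, and that of the AWGN channel on the region of Theorem \ref{thm:exact}.

Two questions remain open. We have not determined the optimal constant in \eqref{eq:new}, which lies between $4e$ and $54$. Nor have we determined the positive values of $R(S,E_1,E_2)$ outside the region of Theorem \ref{thm:exact}, in particular at high SNR. Condition \eqref{eq:H2} is needed only because of the form of Lemma \ref{lem:LP}, so stronger bounds on the distance distribution of spherical codes may enlarge that region.

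\end{document}
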